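# The Number of Ellipsoids Needed for Tight Confidence Bounds in Sequential Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard confidence sets for sequential kernel regression are ellipsoids, and Flynn and Reeb obtained tighter confidence bounds by intersecting two. We ask what can be gained with $m$. For the Matérn kernel with smoothness $\nu$ in dimension $d$, we prove that the smallest achievable total width over $T$ rounds is $T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{\nu+2d}{2\nu+2d}}/\sqrt m$, up to logarithmic factors. The rate of Flynn and Reeb is therefore the best possible for any bounded number of ellipsoids. Polynomially many are needed to reach the minimax rate, but $T^{0.172}$ always suffice. Our lower bound extends to every set with a self-concordant barrier of parameter $m$. In terms of this parameter, we determine the optimal width, up to one logarithm, for every kernel and every fixed design.

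## 1 INTRODUCTION

A confidence sequence reports, after each observation, a set of functions that should contain the unknown function $f^\star$. The confidence bounds at a point $x$ are the extreme values of $f(x)$ over this set. Their tightness depends on the tail bound behind the set, and also on its shape.

Most confidence sets for kernel regression are single ellipsoids. Flynn and Reeb (2025) intersect two, one from a martingale mixture and one from the norm constraint, and compute confidence bounds with a conic program. Their bounds improve on those of Abbasi-Yadkori (2012) and Chowdhury and Gopalan (2017) on every data set. For the Matérn kernel, however, summing the widths gives a regret bound of order $T^{\frac{\nu+2d}{2\nu+2d}}$, as it does for one ellipsoid. The minimax rate is $T^{\frac{\nu+d}{2\nu+d}}$. Could two better ellipsoids close this gap? If not, how many would it take?

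In this work, we show that $m$ ellipsoids reduce the width by a factor of $\sqrt m$, and no more, until the minimax rate is reached. Up to logarithms, the number that is necessary and sufficient is
$$m^\star=T^{\frac{\nu d}{(2\nu+d)(\nu+d)}}.$$
The exponent never exceeds $3-2\sqrt2<0.172$. Methods that partition the domain use about $T^{d/(2\nu+d)}$ ellipsoids, which is almost $T$ in high dimension. We need fewer because each of our ellipsoids constrains a random group of coefficients, drawn from all locations and scales.

Our lower bound allows arbitrary data-dependent centres and shapes, as well as auxiliary variables and other cones. It uses only the parameter of a self-concordant barrier for the set. We show that the square-root law in this parameter holds for every kernel. As a consequence, on any fixed design, the suitably tuned set of Flynn and Reeb is nearly optimal among all conic programs with a bounded number of second-order cones.

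## 2 PROBLEM STATEMENT

We observe $y_t=f^\star(x_t)+\epsilon_t$, where $f^\star$ belongs to the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$ on $\mathcal X$, and $\|f^\star\|_{\mathcal H}\le B$. Each $x_t$ may depend on the entire past. Given that past and $x_t$, the noise $\epsilon_t$ is $\sigma$-sub-Gaussian.

A *$(1-\delta)$-confidence sequence* consists of sets $\mathcal C_0,\mathcal C_1,\ldots\subseteq\mathcal H$ such that $\mathbb P[\forall t:f^\star\in\mathcal C_t]\ge1-\delta$ for every such function, design and noise. Each $\mathcal C_t$ is computed from the first $t$ observations and, if desired, independent random bits. Its *width* and the *total width* are
$$w_t(x):=\sup_{f,g\in\mathcal C_t}\{f(x)-g(x)\},\qquad W_T:=\sum_{t=1}^Tw_{t-1}(x_t),$$
with $w_t:=0$ if $\mathcal C_t$ is empty.

An *ellipsoid* is a set $\{f:q(f)\le0\}$, where $q$ is a continuous convex quadratic, possibly degenerate. Our first aim is to find the smallest total width when each $\mathcal C_t$ is an intersection of $m$ ellipsoids. Our second aim is to find the smallest width under the following weaker restriction.

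**Definition 2.1.** Let $G$ be a non-empty open convex subset of a Hilbert space, and let $\vartheta\ge1$. A *$\vartheta$-barrier* for $G$ is a convex $C^3$ function $F$ on $G$ that tends to infinity at the boundary, and whose derivatives along every line satisfy
$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\vartheta F''.$$
A set has *barrier size* at most $\vartheta$ if it is empty, or is a continuous affine image of $\overline G$ for some $G$ that has a $\vartheta$-barrier.

This is the parameter in the $\mathcal O(\sqrt\vartheta\ln(1/\varepsilon))$ iteration bound for interior point methods (Nesterov and Nemirovski, 1994). An intersection of $m$ ellipsoids has barrier size at most $m$ (Lemma B.1). A strictly feasible program with $m$ second-order cones, and any number of auxiliary variables, describes a set of barrier size at most $2m$.

**Notation.** We write $\mathbf f_t=\Phi_tf:=[f(x_1),\dots,f(x_t)]^\top$, and define $\mathbf y_t$ and $\boldsymbol\epsilon_t$ likewise. We let $\mathbf K_t:=\Phi_t\Phi_t^\top$, $\mathbf V_t:=\Phi_t^\top\Phi_t$, $\|f\|_A^2:=\langle f,Af\rangle$ and $\rho_{\alpha,t}^2(x):=\alpha\|k(\cdot,x)\|^2_{(\mathbf V_t+\alpha\mathbf I)^{-1}}$. The confidence set of Flynn and Reeb is
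$$\mathcal F_t=\{f:\|\mathbf f_t-\mathbf y_t\|_2\le R_t,\ \|f\|_{\mathcal H}\le B\},$$
where the radius $R_t$ depends on a covariance scale $c$. They prove that, with $\alpha=\sigma^2/c$, its width satisfies
$$w_t(x)^2\le\tfrac4\alpha\rho_{\alpha,t}^2(x)\Big(\sigma^2\ln\det(\mathbf I+\tfrac1\alpha\mathbf K_t)+\alpha B^2+2\sigma^2\ln\tfrac1\delta\Big).\tag{1}$$

## 3 RELATED WORK

Abbasi-Yadkori et al. (2011), Abbasi-Yadkori (2012), Chowdhury and Gopalan (2017) and Whitehouse et al. (2023) use one ellipsoid. Flynn et al. (2023) and Flynn and Reeb (2025) use two. Janz et al. (2020) and Liu et al. (2021) use one for each cell of a partition, and the latter attain the rate $T^{\frac{\nu+d}{2\nu+d}}$ with local polynomials. The upper bounds at the two ends of our trade-off are therefore known. We know of no earlier determination of the trade-off itself.

That an ellipsoid can be wasteful for individual coordinates is familiar from simultaneous inference (Scheffé, 1953). The closest lower bounds for kernels are those of Lattimore (2023) and Hu and Simchi-Levi (2026), who use adaptive designs and specially chosen kernels. Wang and Zhang (2026) bound the regret of GP-UCB from below for the Matérn kernel, assuming ridge estimates and prescribed parameter schedules. Our lower bounds concern width, hold for non-adaptive designs, and allow any statistical method.

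Lower bounds on the barrier parameter are known for polytopes (Nesterov and Nemirovski, 1994) and for symmetric barriers on $\ell_p$ balls (Bubeck et al., 2018). We need one for a set that is only known to have large Gaussian measure. For this, we adapt the martingale argument for uniformly convex spaces of Pisier (1975).

Our constructions borrow several tools: hashing coefficients into groups (Charikar et al., 2002), barycentric spanners (Awerbuch and Kleinberg, 2004), storing only high-leverage observations (Cesa-Bianchi et al., 2009), and soft-max smoothing (Nesterov, 2005) with a third-derivative bound of the kind used by Bach (2010).

## 4 CONFIDENCE BOUNDS FROM FEW CONSTRAINTS

In Secs. 4.1–4.3, $k$ is a Matérn kernel with smoothness $\nu>0$ on $[0,1]^d$. We fix a horizon $T$ and an integer $1\le m\le T$, and set $L:=\ln(eT/\delta)$. Constants $C,C_1,C_2$ depend only on $k,d,B,\sigma$, and $C$ may change between lines.

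Let $\mathcal P$ be the space of polynomials of degree less than $\nu+d/2$, and let $p:=\dim\mathcal P$. Let $\mathcal Q_l$ be the partition into $2^{ld}$ dyadic cubes, and define $e_Q(f):=\min_{q\in\mathcal P}\sup_Q|f-q|$ and $a_l:=2^{-l\nu}$. Since $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm, we have
$$\sum_{Q\in\mathcal Q_l}e_Q(f)^2\le Ca_l^2\|f\|_{\mathcal H}^2\tag{2}$$
(Dupont and Scott, 1980; see Lemma 4 of Liu, 2026, for this form). The error summed over all cubes thus obeys the same bound as the error on the worst one. This is what will let many coefficients share an ellipsoid.

### 4.1 Local Estimates

A *local estimator* has a level $l$ and a threshold $\eta\in(0,1]$. For $Q\in\mathcal Q_l$, let $\varphi_Q(x)\in\mathbb R^p$ be the vector of monomials after $Q$ is rescaled to the unit cube. The estimator keeps a list $S_Q$ of rounds, initially empty, and for $x\in Q$ it predicts
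$$\hat f(x):=\varphi_Q(x)^\top H_Q^{-1}\sum_{s\in S_Q}\varphi_Q(x_s)y_s,\qquad H_Q:=\mathbf I+\sum_{s\in S_Q}\varphi_Q(x_s)\varphi_Q(x_s)^\top.$$
We call $x\in Q$ *settled* if $\|\varphi_Q(x)\|^2_{H_Q^{-1}}\le\eta$. Round $t$ is added to the list of its cube exactly when $x_t$ is not settled on arrival.

Define
$$j_0:=\Big\lfloor\frac{\log_2m}{2\nu}\Big\rfloor,\qquad h_j:=\max\big\{2^{j(2\nu+d)},2^{(j-j_0)(2\nu+2d)}\big\},\qquad J:=\max\{j\ge0:h_j\le T\}.$$
For each *scale* $j\in\{0,\dots,J\}$, put $i:=\max\{0,j-j_0\}$, so that $a_i^2\le ma_j^2$. We run a *fine* estimator with level $j$ and threshold $a_j^2$, and a *coarse* estimator with level $i$ and threshold $2^{-id}a_i^2$. Let $\mathcal U_{j,t}$ be the set of points that are settled for both after $t$ rounds.

**Lemma 4.1.** For each $j$, at most $CLh_j$ rounds $t\le T$ have $x_t\notin\mathcal U_{j,t-1}$. With probability at least $1-\delta/2$, each of these estimators satisfies
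$$(\hat f(x)-f^\star(x))^2\le CL\big(\eta+e_Q(f^\star)^2\big)\tag{3}$$
at all times $t<T$, for all its cubes $Q$ and all settled $x\in Q$.

By (2) and (3), the fine estimator has error at most $C_1\sqrt L\,a_j$ on $\mathcal U_{j,t}$. The proofs for this section are in App. A.

### 4.2 Multiscale Coefficients

Fix a time $t$ and a scale $j$, and write $\mathcal U=\mathcal U_{j,t}$. An adaptive design can make $\mathcal U$ very irregular, so we interpolate on $\mathcal U$ itself.

Consider a cube $Q$ that meets $\mathcal U$ and has level between $i$ and $j$. Take a basis for the restrictions of $\mathcal P$ to $\mathcal U\cap Q$. Choose nodes $Z_Q\subseteq\mathcal U\cap Q$, one per basis function, whose interpolation determinant has at least half the supremal absolute value. By Cramer's rule, the Lagrange functions are bounded by $2$ on $\mathcal U\cap Q$. On this set, the interpolation operator $I_Q$ therefore satisfies
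$$|I_Qg|\le2p\max_{Z_Q}|g|,\qquad |g-I_Qg|\le(1+2p)e_Q(g).\tag{4}$$

Each pair $(Q,z)$ with $z\in Z_Q$ gives a linear functional $\psi$, which we call a *coefficient*, and a first guess for $\psi(f^\star)$.

- If $Q$ has level $i$, then $\psi(g):=g(z)$, and the first guess is the coarse estimate at $z$.
- Otherwise, $\psi(g):=g(z)-I_{Q'}g(z)$, where $Q'$ is the parent of $Q$, and the first guess is $0$.

Let $\hat\psi$ be the projection of the first guess onto the interval $\psi(\hat f)\pm(1+2p)C_1\sqrt L\,a_j$, where $\hat f$ is the fine estimate.

**Lemma 4.2.** For all $g\in\mathcal H$ and $x\in\mathcal U$,
$$|g(x)|\le2p(j+1)\max_\psi|\psi(g)|+Ca_j\|g\|_{\mathcal H}.\tag{5}$$
For a suitable $C_2$, define $q_\psi(f):=(\psi(f)-\hat\psi)^2/(C_2La_j^2)$. If (3) holds at time $t$, then the coefficients of scale $j$ satisfy
$$\max_\psi q_\psi(f^\star)\le1,\qquad\sum_\psi q_\psi(f^\star)\le m.\tag{6}$$

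### 4.3 Confidence Sequences

By (6), the errors of one scale can be divided into $m$ groups, each with a sum of order one. We do not know the errors, but a random division is almost as good.

At each time $t<T$, we use fresh randomness to assign every coefficient of every scale, independently and uniformly, to one of $m$ groups $\mathcal G_1,\dots,\mathcal G_m$. With $\beta:=2J+3+\ln(2mT/\delta)$, we define
$$\mathcal C_t:=\bigcap_{b=1}^m\Big\{f\in\mathcal H:\sum_{\psi\in\mathcal G_b}q_\psi(f)+\frac{\|f\|^2_{\mathcal H}}{B^2}\le\beta\Big\}.\tag{7}$$
For $t\ge T$, we let $\mathcal C_t$ be the ball of radius $B$.

**Theorem 4.3.** The sets in (7) form a $(1-\delta)$-confidence sequence. They satisfy $w_t(x)\le CL^2a_j$ for $x\in\mathcal U_{j,t}$, and $w_t(x)\le CL^2$ for all $x$.

The constraints in (7) involve only the norm and finitely many values of $f$. The representer argument of Flynn and Reeb therefore turns each confidence bound into a finite program with $m$ second-order cones.

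### 4.4 Confidence Sets With a Small Barrier

Now let $k$ be any kernel. Suppose we have an ellipsoid $\mathcal E=\{f:\|f-\mu\|_A\le1\}$, with $A$ bounded, positive and boundedly invertible. Suppose we also have intervals $[l_j,u_j]$ at points $z_1,\dots,z_N$. Let $r_j:=\|k(\cdot,z_j)\|_{A^{-1}}$ be the half-width of $\mathcal E$ at $z_j$. We discard points with $r_j=0$, where every function vanishes. For $\vartheta\ge4$ and $\kappa:=0.4\sqrt\vartheta$, define
$$\Psi(f):=\|f-\mu\|_A^2+\frac{1}{\ln(2N+1)}\ln\Big(1+\sum_{j=1}^N\big(e^{\kappa(f(z_j)-u_j)/r_j}+e^{\kappa(l_j-f(z_j))/r_j}\big)\Big).$$

**Theorem 4.4.** The closure of $\{\Psi<3\}$ has barrier size at most $\vartheta$. It contains every $f\in\mathcal E$ with $f(z_j)\in[l_j,u_j]$ for all $j$. Its width at $z_j$ is at most
$$u_j-l_j+15\ln(2N+1)\,r_j/\sqrt\vartheta.$$

This statement is deterministic. Applied to an anytime-valid ellipsoid and anytime-valid intervals, it gives a confidence sequence.

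## 5 KERNEL BANDITS

In round $t$ of a kernel bandit problem, the learner picks $x_t$ from a compact set $\mathcal X_t\subseteq\mathcal X$ and receives $y_t$. Its regret is $\sum_{t\le T}(\max_{\mathcal X_t}f^\star-f^\star(x_t))$.

KernelUCB picks a maximiser of $\sup_{f\in\mathcal C_{t-1}}f(x)$. If $f^\star\in\mathcal C_{t-1}$, the maximal value is at least $\max_{\mathcal X_t}f^\star$, so the regret of the round is at most $w_{t-1}(x_t)$. The regret is therefore at most $W_T$ with probability at least $1-\delta$.

## 6 THEORETICAL ANALYSIS

Throughout this section, $\delta\le1/10$.

### 6.1 Total Width for the Matérn Kernel

Define
$$\omega_T(m):=T^{\frac{\nu+d}{2\nu+d}}+\frac{1}{\sqrt m}\,T^{\frac{\nu+2d}{2\nu+2d}}.$$

**Theorem 6.1.** For every data sequence, the sets in (7) satisfy $W_T\le CL^3\omega_T(m)$. With probability at least $1-\delta$, this also bounds the regret of KernelUCB with these sets.

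**Theorem 6.2.** Let the covariates be independent and uniform on $[0,1]^d$, and let the noise be independent $\mathcal N(0,\sigma^2)$. For every $(1-\delta)$-confidence sequence whose sets have barrier size at most $\vartheta$, there is an $f^\star$ with $\|f^\star\|_{\mathcal H}\le B$ such that
$$\mathbb E[W_T]\ge\omega_T(\vartheta)/C.$$
In particular, this holds with $\vartheta=m$ for intersections of $m$ ellipsoids.

The two terms of $\omega_T(m)$ are equal at $m=m^\star$. The exponent of $m^\star$ is $(3+2\nu/d+d/\nu)^{-1}$, which is at most $3-2\sqrt2$.

For example, take $\nu=3/2$ and $d=3$, as in the experiments of Flynn and Reeb. Any bounded number of ellipsoids forces total width $T^{5/6}$. The minimax rate $T^{3/4}$ needs $T^{1/6}$ ellipsoids, where a partition uses $T^{1/2}$.

Theorem 6.2 uses independent covariates, while Theorem 6.1 allows adaptive ones. For this kernel, the polynomial gap in total width is thus caused by the shape of the set, and adaptivity costs at most logarithms.

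The idea behind Theorem 6.2 is that a valid set must usually contain most of a Gaussian posterior. It then contains most paths of a random walk that ends at a posterior sample. If the set is narrow, its barrier is strongly curved, so each step raises the expected value of the barrier. But on a half-size copy of the set, the barrier can rise by only $\vartheta\ln2$. The details are in App. B.

### 6.2 Arbitrary Kernels

Fix any kernel and any points $x_1,\dots,x_t$, and write $\mathbf w:=[w_t(x_1),\dots,w_t(x_t)]^\top$. Consider all rules that output a set of barrier size at most $\vartheta$ and cover $f^\star$ with probability at least $1-\delta$ on this design. Let $\mathcal W(\vartheta)$ be the infimum, over these rules, of the worst-case value of $\mathbb E\|\mathbf w\|_2$.

Let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of $\mathbf K_t$, let $\Lambda_n:=\sum_{i>n}\lambda_i$, and define
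$$\Delta^2:=\min_{0\le n\le t}\{\sigma^2n+B^2\Lambda_n\},\qquad\Gamma^2:=\min_{0\le n\le t}\{\sigma^2n^2+B^2\Lambda_n\}.$$

**Theorem 6.3.** There is a constant $C_\delta$, depending only on $\delta$, such that for all $\vartheta\ge1$,
$$\max\Big\{\frac\Delta4,\frac{\Gamma}{800\sqrt\vartheta}\Big\}\le\mathcal W(\vartheta)\le C_\delta\min\Big\{\Gamma,\ \ln(2t+1)\Big(\Delta+\frac\Gamma{\sqrt\vartheta}\Big)\Big\}.$$
The bound $C_\delta\Gamma$ is attained by a single ellipsoid.

Thus $\Gamma$ is the optimal width for any bounded number of ellipsoids, up to constants. The set of Flynn and Reeb comes within the square root of a logarithm of it, while remaining valid under adaptive designs.

**Corollary 6.4.** If $\Gamma\ge\sigma$ and $c=\sigma B^2/\Gamma$, then the widths of $\mathcal F_t$ satisfy
$$\|\mathbf w\|_2^2\le8\Gamma^2\big(2+\ln(1+\lambda_1B^2/\sigma^2)+2\ln(1/\delta)\big).$$

For general kernels, barrier size cannot be replaced by the number of ellipsoids in the upper bound of Theorem 6.3.

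**Proposition 6.5.** Let $k$ be the linear kernel on $\mathbb R^d$, let $t\ge2d$ and let $B\ge10\sigma d/\sqrt t$. There are unit vectors $x_1,\dots,x_t$ on which every valid rule that intersects at most $t/(2d)$ ellipsoids has worst-case $\mathbb E\|\mathbf w\|_2\ge\sigma d/(C\sqrt{\ln t})$, where $C$ is universal.

Here $\Gamma\le\sigma d$ and $\Delta\le\sigma\sqrt d$. The extra ellipsoids gain almost nothing over the bound for one, whereas barrier size $d$ gives width $\mathcal O(\sigma\sqrt d\ln t)$.

## 7 CONCLUSION

In this paper, we determined how the width of confidence bounds for the Matérn kernel depends on the number of ellipsoids in the confidence set. For every kernel and fixed design, we determined how it depends on the barrier parameter. Both follow a square-root law. No choice of mixture distribution, centre or regulariser can improve the total-width exponent of a two-ellipsoid set.

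Our work has some limitations. The lower bounds concern width, so they limit the usual regret analysis but are not lower bounds on regret or running time. The upper and lower bounds differ by logarithmic factors. The sets in (7) are randomised and depend on the horizon, and we have neither optimised their constants nor tested them experimentally. We do not know whether $m^\star$ ellipsoids suffice without randomisation.

## A Confidence Sequence Derivations

### A.1 Proof of Lemma 4.1

Each stored round multiplies $\det H_Q$ by more than $1+\eta$. Since $\|\varphi_Q\|_2^2\le p$, we have $\det H_Q\le(1+T)^p$, and hence $|S_Q|\le CL/\eta$. Summing over cubes, the fine estimator stores at most $CL2^{j(2\nu+d)}$ rounds, and the coarse estimator at most $CL2^{i(2\nu+2d)}$. Both are at most $CLh_j$.

On $Q$, write $f^\star=\theta^\top\varphi_Q+r$ with $|r|\le e_Q(f^\star)$. The polynomial is bounded on $Q$ by $2\|f^\star\|_\infty$, so $\|\theta\|_2\le C$. With $\varphi_s:=\varphi_Q(x_s)$,
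$$\hat f(x)-f^\star(x)=\varphi_Q(x)^\top H_Q^{-1}\Big(\sum_{s\in S_Q}\varphi_s\epsilon_s+\sum_{s\in S_Q}\varphi_sr(x_s)-\theta\Big)-r(x).$$
The decision to store a round precedes its noise. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta'$, at all times,
$$\Big\|\sum_{s\in S_Q}\varphi_s\epsilon_s\Big\|^2_{H_Q^{-1}}\le\sigma^2\big(\ln\det H_Q+2\ln(1/\delta')\big).$$
The estimators have at most $2(J+1)T$ cubes in total, so a union bound at level $\delta/2$ bounds all these quantities by $CL$. The squared $H_Q^{-1}$-norm of the second sum is at most $\sum_{s\in S_Q}r(x_s)^2\le CLe_Q(f^\star)^2/\eta$, and that of $\theta$ is at most $C$. For settled $x$, Cauchy–Schwarz gives (3). ∎

### A.2 Proof of Lemma 4.2

Let $Q_i\supseteq\dots\supseteq Q_j$ be the cubes containing $x$. Since $I_{Q_l}$ reproduces polynomials on $\mathcal U\cap Q_l$,
$$g(x)=I_{Q_i}g(x)+\sum_{l=i+1}^jI_{Q_l}(g-I_{Q_{l-1}}g)(x)+(g-I_{Q_j}g)(x).$$
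Applying (4) to each term, and (2) to the last, gives (5).

Each $\psi$ combines values on $\mathcal U$ with weights of absolute sum at most $1+2p$. Under (3), the interval that defines $\hat\psi$ therefore contains $\psi(f^\star)$. It follows that $(\psi(f^\star)-\hat\psi)^2\le CLa_j^2$, and that $\hat\psi$ is at least as accurate as the first guess.

We bound the errors of the first guesses by (3) at level $i$, and by (4) at the other levels. Each cube has at most $p$ nodes and $2^d$ children, so
$$\sum_\psi(\psi(f^\star)-\hat\psi)^2\le CL\sum_{Q\in\mathcal Q_i}\big(2^{-id}a_i^2+e_Q(f^\star)^2\big)+C\sum_{l=i}^{j-1}\sum_{Q'\in\mathcal Q_l}e_{Q'}(f^\star)^2.$$
By (2), this is at most $CLa_i^2\le CLma_j^2$. Taking $C_2$ large enough gives (6). ∎

### A.3 Proof of Theorem 4.3

Fix $t<T$, and condition on a history for which (3) holds at time $t$. The groups are independent of this history. Using (6) for each of the $J+1$ scales, and $e^q-1\le2q$ on $[0,1]$,
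$$\mathbb E\exp\Big(\sum_{\psi\in\mathcal G_b}q_\psi(f^\star)\Big)=\prod_\psi\Big(1+\frac{e^{q_\psi(f^\star)}-1}m\Big)\le e^{2(J+1)}.$$
By Markov's inequality, the sum exceeds $\beta-1$ with probability at most $\delta/(2mT)$. A union bound over $b$ and $t$, together with Lemma 4.1, proves coverage.

If $f,f'\in\mathcal C_t$, then $\|f-f'\|_{\mathcal H}\le2B\sqrt\beta$. Also, every coefficient of scale $j$ satisfies $|\psi(f-f')|\le2\sqrt{C_2L\beta}\,a_j$. Since $\beta$ and $J+1$ are at most $CL$, the width bounds follow from (5) and the boundedness of $k$. ∎

### A.4 Proof of Theorem 4.4

If $f\in\mathcal E$ respects the intervals, both terms of $\Psi(f)$ are at most $1$. Both terms are always non-negative, so $\Psi(f)\le3$ forces every exponent to be at most $3\ln(2N+1)$. This gives the containment and the width bound.

Suppose $\{\Psi<3\}$ is non-empty, and differentiate along a direction $h$. Let $S$ be the second term of $\Psi$. Up to the common factor $1/\ln(2N+1)$, $S''$ and $S'''$ are the variance and third central moment of a random variable with values in $[-\kappa\|h\|_A,\kappa\|h\|_A]$. Hence
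$$|\Psi'''|=|S'''|\le2\kappa\|h\|_AS''\le2\kappa\|h\|_A\Psi''.$$
Put $s:=3-\Psi\in(0,3]$, $u:=\Psi'/s$, $v:=\sqrt{\Psi''/s}$ and $F_0:=-\ln s$. Then
$$F_0'=u,\qquad F_0''=u^2+v^2,\qquad F_0'''=2u^3+3uv^2+\Psi'''/s.\tag{8}$$
Squaring shows that $|2u^3+3uv^2|\le2(u^2+v^2)^{3/2}$. Since $v^2\ge\frac23\|h\|_A^2$, we also have $|\Psi'''|/s\le\sqrt6\,\kappa v^3$. For $\vartheta\ge4$, it follows that
$$|F_0'''|\le(2+\sqrt6\,\kappa)(F_0'')^{3/2}\le2\sqrt\vartheta\,(F_0'')^{3/2}.$$
As $(F_0')^2\le F_0''$, the function $\vartheta F_0$ is a $\vartheta$-barrier. ∎

### A.5 Proof of Theorem 6.1

Consider the smallest $j$, if any, with $x_t\notin\mathcal U_{j,t-1}$. Theorem 4.3 and $a_{j-1}=2^\nu a_j$ give
$$w_{t-1}(x_t)\le CL^2\Big(a_J+\sum_{j=0}^Ja_j\mathbb 1\{x_t\notin\mathcal U_{j,t-1}\}\Big).$$
By Lemma 4.1, $W_T\le CL^2a_JT+CL^3\sum_{j\le J}a_jh_j$. Successive terms of the last sum grow by a factor of at least $2^{\nu+d}$, and $h_J\le T$. Thus $W_T\le CL^3a_JT$.

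Finally, $h_{J+1}>T$ and $2^{-j_0\nu}\le2^\nu/\sqrt m$ imply
$$a_J\le C\max\big\{T^{-\frac\nu{2\nu+d}},\ T^{-\frac\nu{2\nu+2d}}/\sqrt m\big\}.\qquad∎$$

## B Lower Bounds

### B.1 Useful Lemmas

**Lemma B.1.** An intersection $\mathcal C$ of $m$ ellipsoids $\{q_b\le0\}$ has barrier size at most $m$.

*Proof.* Suppose $\mathcal C$ is non-empty, and work in its closed affine hull. A quadratic that vanishes on $\mathcal C$ vanishes on this hull and can be dropped. Each remaining $q_b$ is negative somewhere in $\mathcal C$, so all of them are negative at the average of those points. Hence $\mathcal C$ is the closure of the set where all are negative. By (8) with zero third derivative, each $-\ln(-q_b)$ is a $1$-barrier. Barrier parameters add under summation. ∎

In the next two lemmas, $D\subseteq\mathbb R^N$ is non-empty and has barrier size at most $\vartheta$. We write $w_j\in[0,\infty]$ for its width in coordinate $j$, and $\|h\|_w:=\max_{j:w_j>0}|h_j|/w_j$, with an empty maximum read as $0$.

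**Lemma B.2.** Let $X\in D$ be a function of independent uniform signs $\xi_1,\dots,\xi_N$, and let $X_j:=\mathbb E[X\mid\xi_1,\dots,\xi_j]$. Then
$$\sum_{j=1}^N\mathbb E\|X_j-X_{j-1}\|_w^2\le2\vartheta\ln2.$$

*Proof.* Write $D=\pi(\overline G)$, where $\pi$ is affine with linear part $\pi_0$, and let $F$ be a $\vartheta$-barrier for $G$. We use Dikin's property: if $u\in G$ and $F''(u)[h,h]<1$, then $u\pm h\in G$ (Nesterov and Nemirovski, 1994, Theorem 2.1.1, applied on a line). In that case, $2|(\pi_0h)_j|\le w_j$ for every $j$. By homogeneity,
$$F''(u)[h,h]\ge4\|\pi_0h\|_w^2\qquad\text{for all }u\in G\text{ and all }h.\tag{9}$$

Lift each of the finitely many values of $X$ to $\overline G$, so that $X=\pi(U)$. Let $P$ be the convex hull of the lifted values and one point of $G$. Extended by $+\infty$ on the boundary, $F$ attains its minimum over $P$ at some $u^*\in G$. For $u\in P$, define
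$$\Theta(u):=F\big(\tfrac12(u+u^*)\big)-F(u^*)\ge0.$$
The condition $(F')^2\le\vartheta F''$ says that $e^{-F/\vartheta}$ is concave. As it is also positive, its value at $\frac12(u+u^*)$ is at least half its value at $u^*$. Thus $\Theta\le\vartheta\ln2$. By (9), $\Theta''[h,h]\ge\|\pi_0h\|_w^2$.

Let $U_j:=\mathbb E[U\mid\xi_1,\dots,\xi_j]\in P$. Given the first $j-1$ signs, $U_j-U_{j-1}$ takes two opposite values with equal probability. Taylor's theorem gives
$$\mathbb E[\Theta(U_j)-\Theta(U_{j-1})]\ge\tfrac12\mathbb E\|X_j-X_{j-1}\|_w^2.$$
Summing over $j$ completes the proof. ∎

**Lemma B.3.** If $\mathcal N(\mu,\Sigma)$ gives $D$ probability at least $3/4$, then, with $0/0:=0$,
$$\sum_{j=1}^N\frac{(\Sigma^{1/2})_{jj}^2}{w_j^2}\le196\,\vartheta,\qquad\text{and hence}\qquad\Big(\sum_{j=1}^Nw_j^2\Big)^{1/2}\ge\frac{\operatorname{tr}\Sigma^{1/2}}{14\sqrt\vartheta}.$$

*Proof.* If $w_j=0$, then $\Sigma_{jj}=0$ and the $j$th term vanishes. Let $v_j$ be the $j$th column of $\Sigma^{1/2}$. Define $S_j:=\mu+\sum_{i\le j}g_iv_i$, where the $g_i$ are independent standard normals, and let $\Omega$ be the event that $S_0,\dots,S_N$ all lie in $D$.

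The first point of the walk outside $D$, if there is one, is the midpoint of $S_N$ and the endpoint obtained by flipping all later signs. By convexity, one of these two endpoints is outside $D$, and they have the same conditional law. Hence $\mathbb P[\Omega^c]\le2\mathbb P[S_N\notin D]\le1/2$. In particular, $\mu\in D$.

Define $M_0:=\mu$ and
$$M_j:=M_{j-1}+g_jv_j\mathbb 1\{M_{j-1}\in D,\ g_jv_j\in D-D\}.$$
Then $M_N\in D+D-D$, and $M_j=S_j$ for all $j$ on $\Omega$.

Condition on $|g_1|,\dots,|g_N|$. Since $D-D$ is symmetric, $(M_j)$ is a martingale in the signs of the $g_j$. Write $M_N=X+Y-Z$, where $X,Y,Z$ are $D$-valued functions of these signs. Applying Lemma B.2 to each, and using the triangle inequality, gives $\sum_j\mathbb E\|M_j-M_{j-1}\|_w^2\le18\vartheta\ln2$. Removing the conditioning,
$$\sum_j\|v_j\|_w^2\,\mathbb E[g_j^2\mathbb 1_\Omega]\le18\vartheta\ln2.$$

The density of $g_j$ is at most $1/\sqrt{2\pi}$, so $\mathbb E[g_j^2\mathbb 1_\Omega]\ge\frac\pi6\mathbb P[\Omega]^3\ge\frac\pi{48}$. Since $\|v_j\|_w\ge(\Sigma^{1/2})_{jj}/w_j$ and $864\ln(2)/\pi<196$, the first claim follows. The second follows by Cauchy–Schwarz. ∎

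**Lemma B.4.** Draw $f^\star$ from a prior with $\mathbb E\|f^\star\|_{\mathcal H}^2\le B^2/100$. Suppose $\mathcal C_t$ covers each function in the ball of radius $B$ with probability at least $0.9$. Then, with probability at least $1/2$, both $\|f^\star\|_{\mathcal H}\le B$ and the posterior probability of $\mathcal C_t$ is at least $3/4$.

*Proof.* The prior gives the complement of the ball probability at most $0.01$, so $\mathbb P[f^\star\notin\mathcal C_t]\le0.11$. By Markov's inequality, the posterior probability of missing exceeds $1/4$ with probability at most $0.44$. ∎

Consequently, a width bound that holds whenever the posterior probability is at least $3/4$ gives half that bound on the worst-case expected width over the ball.

### B.2 Proof of Theorem 6.2

Divide $[0,1]^d$ into $N=n^d$ equal cells. Call the concentric cube of half the side length the *core* of a cell. Rescaling a fixed smooth bump gives functions $0\le\phi_j\le1$, supported inside cell $j$ and equal to $1$ on its core. By Sobolev scaling, $\|\phi_j\|_{\mathcal H}\le C_0n^\nu$. Since $x_{t+1}$ is independent of $\mathcal C_t$,
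$$\mathbb E[W_T]=\sum_{t<T}\mathbb E\int w_t(x)\,dx.$$

*The second term.* Take $n=\lceil T^{1/(2\nu+2d)}\rceil$. Let $f^\star=\sum_j\theta_j\phi_j$, with independent $\theta_j\sim\mathcal N(0,\tau^2)$ and $\tau=B/(10C_0n^{\nu+d/2})$. Then $\mathbb E\|f^\star\|_{\mathcal H}^2\le B^2/100$.

The supports are disjoint, so the $\theta_j$ are independent Gaussians under the posterior at time $t$. At least $N/2$ cells contain at most $2T/N$ observations. In each of these cells, the posterior precision is at most $\tau^{-2}+2T/(N\sigma^2)\le Cn^{2\nu+d}$.

Suppose $\mathcal C_t$ has posterior probability at least $3/4$. Choose any point $z_j$ in the core of each of these cells, so that $f^\star(z_j)=\theta_j$. Apply Lemma B.3 to the image of $\mathcal C_t$ under evaluation at these points. It shows that the average of $w_t(z_j)^{-2}$ is at most $C\vartheta n^{2\nu}$. By Jensen's inequality, the average of $w_t(z_j)$ is at least $n^{-\nu}/(C\sqrt\vartheta)$. Integrating over the choice of the points gives
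$$\int w_t(x)\,dx\ge\frac{n^{-\nu}}{C\sqrt\vartheta}.$$
The prior is the same for every $t<T$, so Lemma B.4 yields
$$\mathbb E\big[W_T\mathbb 1\{\|f^\star\|_{\mathcal H}\le B\}\big]\ge\frac{Tn^{-\nu}}{C\sqrt\vartheta}\ge\frac{T^{\frac{\nu+2d}{2\nu+2d}}}{C\sqrt\vartheta}.$$
Some function in the ball attains this average.

*The first term.* We use the standard two-point argument (Low, 1997). Take $n=\lceil T^{1/(2\nu+d)}\rceil$ and $a=n^{-\nu}/C$. For large enough $C$, each $a\phi_j$ lies in the ball. Moreover, the relative entropy between the data laws under $0$ and $a\phi_j$ is at most $a^2T/(2N\sigma^2)\le0.32$.

By Pinsker's inequality, the total variation distance is at most $0.4$. Under $f^\star=0$, the set $\mathcal C_t$ therefore contains both $0$ and $a\phi_j$ with probability at least $1-2\delta-0.4\ge0.4$. Thus $\mathbb E[w_t(x)]\ge0.4a$ on every core, and $\mathbb E[W_T]\ge T^{\frac{\nu+d}{2\nu+d}}/C$. Taking the larger of the two bounds proves the theorem. ∎

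## C Arbitrary Kernels

### C.1 Proof of Theorem 6.3

Put $\alpha=\sigma^2/B^2$ and $\rho=\rho_{\alpha,t}$. Since $\Delta^2=\sum_i\min\{\sigma^2,B^2\lambda_i\}$,
$$B^2\sum_{s\le t}\rho^2(x_s)=\sigma^2\sum_i\frac{\lambda_i}{\lambda_i+\alpha}\in[\Delta^2/2,\Delta^2].\tag{10}$$
Both lower bounds use Gaussian noise.

*The lower bound in $\Delta$.* Let $g$ be the positive multiple of $(\mathbf V_t+\alpha\mathbf I)^{-1}k(\cdot,x_s)$ with $\|g\|_{\mathbf V_t+\alpha\mathbf I}=\sigma$; if $k(\cdot,x_s)=0$, take $g=0$. Then $\|g\|_{\mathcal H}\le B$, $\|\Phi_tg\|_2\le\sigma$ and $g(x_s)=B\rho(x_s)$. The data laws under $0$ and $g$ are within total variation distance $1/\sqrt{2\pi}<0.4$. As above, $\mathbb E[w_t(x_s)]\ge0.4B\rho(x_s)$ under $f^\star=0$. Jensen's inequality and (10) give $\mathbb E\|\mathbf w\|_2\ge\Delta/4$.

*The lower bound in $\Gamma$.* By the minimax theorem,
$$\max_{b\ge0,\ \|b\|_2\le B}\sum_i\min\{\sigma,\sqrt{\lambda_i}\,b_i\}=\min_{u\in[0,1]^t}\Big\{\sigma\sum_iu_i+B\Big(\sum_i(1-u_i)^2\lambda_i\Big)^{1/2}\Big\}.$$
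If exactly $n$ of the $u_i$ are at least $1/2$, the expression in braces is at least $\frac12(\sigma n+B\sqrt{\Lambda_n})\ge\Gamma/2$.

Fix a maximiser $b$, and let $v_i$ be orthonormal eigenvectors of $\mathbf K_t$. The functions $\Phi_t^\top v_i/\sqrt{\lambda_i}$ with $\lambda_i>0$ are orthonormal in $\mathcal H$. Give them independent $\mathcal N(0,b_i^2/100)$ coefficients. The posterior covariance $\Sigma$ of $\mathbf f_t^\star$ has eigenvalues
$$\frac{\sigma^2\lambda_ib_i^2/100}{\sigma^2+\lambda_ib_i^2/100}\ge\frac1{200}\min\{\sigma^2,\lambda_ib_i^2\}.$$
Hence $\operatorname{tr}\Sigma^{1/2}\ge\Gamma/(2\sqrt{200})$. Lemmas B.3 and B.4 give $\mathcal W(\vartheta)\ge\Gamma/(56\sqrt{200\vartheta})\ge\Gamma/(800\sqrt\vartheta)$.

*One ellipsoid.* Let $n$ attain the minimum that defines $\Gamma$, and let $\mathbf P$ project onto the span of $v_1,\dots,v_n$. The noise variables are orthogonal, with variances at most $\sigma^2$. By Markov's inequality, $\|\mathbf P\boldsymbol\epsilon_t\|_2^2\le r^2:=2\sigma^2n/\delta$ with probability at least $1-\delta/2$. On this event, $f^\star$ lies in
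$$\mathcal E:=\big\{f:\|\mathbf P(\mathbf f_t-\mathbf y_t)\|_2^2/r^2+\|f\|_{\mathcal H}^2/B^2\le2\big\},$$
where the first term is omitted if $n=0$. Splitting $\mathbf f_t$ into $\mathbf P\mathbf f_t$ and $(\mathbf I-\mathbf P)\mathbf f_t$, the width of $\mathcal E$ at $x_s$ is at most
$$2\sqrt2\Big(r\sqrt{\mathbf P_{ss}}+B\sqrt{((\mathbf I-\mathbf P)\mathbf K_t)_{ss}}\Big).$$
Thus $\|\mathbf w\|_2\le2\sqrt2(r\sqrt n+B\sqrt{\Lambda_n})\le C_\delta\Gamma$. This also proves the remaining upper bound when $\vartheta<4$.

*Barrier size $\vartheta\ge4$.* We use the usual fixed-design intervals (cf. Valko et al., 2013). The error of the ridge estimate at $x$ is
$$\big\langle k(\cdot,x),(\mathbf V_t+\alpha\mathbf I)^{-1}(\Phi_t^\top\boldsymbol\epsilon_t-\alpha f^\star)\big\rangle.$$
Its deterministic part is at most $B\rho(x)$ in absolute value, and its random part is $B\rho(x)$-sub-Gaussian. Intervals of half-width $(1+\sqrt{2\ln(4t/\delta)})B\rho(x_s)$ therefore cover all $t$ values with probability at least $1-\delta/2$.

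If $\mathcal E$ is empty or a single point, output $\mathcal E$. Otherwise, apply Theorem 4.4 to $\mathcal E$ and these intervals. By (10) and the bound for $\mathcal E$, the resulting set has $\|\mathbf w\|_2\le C_\delta\ln(2t+1)(\Delta+\Gamma/\sqrt\vartheta)$. ∎

### C.2 Proof of Corollary 6.4

Here $\alpha=\sigma\Gamma/B^2\ge\sigma^2/B^2$. If $n$ attains the minimum that defines $\Gamma$, then $n\le\Gamma/\sigma$ and $\Lambda_n/\alpha\le\Gamma/\sigma$. Splitting the spectrum at $n$,
$$\frac1\alpha\sum_{s\le t}\rho_{\alpha,t}^2(x_s)=\sum_i\frac{\lambda_i}{\lambda_i+\alpha}\le\frac{2\Gamma}\sigma,\qquad\ln\det(\mathbf I+\tfrac1\alpha\mathbf K_t)\le\frac\Gamma\sigma\big(1+\ln(1+\lambda_1/\alpha)\big).$$
Substituting these into (1) gives the claim. ∎

### C.3 Proof of Proposition 6.5

An $n\times d$ matrix of independent uniform signs has norm at most $C(\sqrt n+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). By a union bound over subsets, there are $x_1,\dots,x_t\in\{\pm d^{-1/2}\}^d$ such that
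$$\Big\|\sum_{s\le t}x_sx_s^\top\Big\|\le\frac{Ct}d,\qquad\Big\|\sum_{s\in S}x_sx_s^\top\Big\|\le C\ln t\quad\text{whenever }|S|=d.\tag{11}$$
Use Gaussian noise and the prior $\mathcal N(0,\tau^2\mathbf I)$ with $\tau^2=\sigma^2d/t$, to which Lemma B.4 applies. The posterior is $\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq\tau^2\mathbf I/C$.

Suppose the confidence set has posterior probability at least $3/4$. Consider one of its ellipsoids, and write $q(\mu+h)=q(\mu)+2b^\top h+h^\top Ah$. For $h\sim\mathcal N(0,\Sigma)$, both $\mu+h$ and $\mu-h$ lie in the ellipsoid with probability at least $1/2$. On this event,
$$h^\top Ah+2|b^\top h|\le-q(\mu).$$
If $q(\mu)=0$, this forces $q\equiv0$ and the ellipsoid can be dropped. Otherwise, rescale so that $q(\mu)=-1$, and put $M:=A+4bb^\top$. Then
$$\tfrac12\le\mathbb P[h^\top Mh\le1]\le\sqrt e\,\mathbb E\big[e^{-h^\top Mh/2}\big]\le\sqrt{e/(1+\operatorname{tr}(M\Sigma))},$$
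so $\operatorname{tr}M\le C/\tau^2$. Conversely, $h^\top Mh\le1/4$ implies that both $\mu\pm h$ lie in the ellipsoid.

Let $r:=\tau\sqrt{d/\ln t}/C'$. For a large enough universal $C'$, (11) gives $\sum_{s\in S}r^2x_s^\top Mx_s\le d/4$ whenever $|S|=d$. Each ellipsoid therefore excludes one of $\mu\pm rx_s$ for fewer than $d$ indices $s$.

With at most $t/(2d)$ ellipsoids, at least $t/2$ indices have $w_t(x_s)\ge2r$. Hence $\|\mathbf w\|_2\ge\sigma d/(C\sqrt{\ln t})$, and Lemma B.4 completes the proof. ∎
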